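# A SHORT CONVERGENCE PROOF FOR THE FIXED POINT METHOD IN GPS LOCALIZATION AND CIRCLE FITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the least squares formulation of the GPS localization problem with nonnegative pseudoranges, which includes geometric circle fitting. Beck and Pan computed the liminf of the objective function at infinity. They used it to prove that their fixed point method has bounded iterates and only stationary limit points, provided that the initial value is below this liminf and below the values at the satellites. We give a short, self-contained proof of both results. The liminf follows from one algebraic identity, and the descent property from the fact that the fixed point map is the gradient of a convex function. Under the same initial condition, the proof also gives explicit bounds on the iterates and on the sum of the squared steps.

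**Key words.** GPS localization, circle fitting, nonlinear least squares, fixed point method, difference of convex functions

**AMS subject classifications.** 90C26, 90C90

## 1. Introduction.

In GPS localization, a position $\mathbf x\in\mathbb R^n$ and a clock bias $r$ are to be recovered from satellite locations $\mathbf a_1,\dots,\mathbf a_m$ and pseudoranges

$$d_i\approx\|\mathbf x-\mathbf a_i\|-r,\qquad i=1,\dots,m.$$

When all the $d_i$ vanish, the task is to fit a circle with center $\mathbf x$ and radius $r$ to the points $\mathbf a_i$. The associated least squares (LS) objective is nonconvex, nonsmooth, and not coercive.

The main theorem of Beck and Pan on this problem [1, Theorem 5.1] is the convergence of a fixed point method from a suitable initial point. Their proof has two parts. The first computes the liminf of the objective at infinity [1, Proposition 4.1], through three lemmas involving l'Hôpital's rule and separate estimates of several error terms. The second uses an auxiliary function of two vector variables [1, Lemma A.1] and a comparison of limits of subsequences. We reprove both parts at full strength, without using any result of [1].

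Simpler treatments exist for special cases. Without the bias, the objective is coercive and the method is that of Beck, Teboulle, and Chikishev [3], who also viewed it as a gradient method. Jyothi and Babu [8] shortened its analysis by majorization-minimization, and Ismailova and Lu [7] exploited the difference-of-convex structure of the same objective. For circle fitting, the iteration goes back to Landau [9]. The behavior of the circle fitting objective at infinity was studied by Chernov and Lesort [4] and by Nievergelt [10], who extended it continuously to a projective space. These works do not treat general pseudoranges, for which the only proof we know is the original one.

Both of our tools have classical roots. The first is the plane wave approximation $\|t\mathbf z-\mathbf a\|\approx t-\mathbf a^T\mathbf z$ for a unit vector $\mathbf z$. We write it with an exact remainder and apply it to the residual vector rather than to the objective, so that a projection removes the unbounded term. The second is the linearization of a subtracted convex function, as in de Leeuw's work on multidimensional scaling [5] and in the DC algorithm [11]. It is noted in [1] that the bias subtracts a convex term from the objective, which is taken there as a sign of added difficulty. For the descent property this sign is the favorable one, and the bias requires no extra work.

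Section 2 sets up the problem, section 3 computes the liminf, and section 4 proves the convergence theorem and discusses initialization. The appendix, which is independent of the rest, gives a short proof of the attainment theorem of [1] for the squared least squares problem.

## 2. Problem formulation.

Throughout, $\mathbf a_1,\dots,\mathbf a_m\in\mathbb R^n$ and $d_1,\dots,d_m\ge0$. In [1] it is assumed that $\min_i d_i=0$ and that the $\mathbf a_i$ affinely span $\mathbb R^n$; sections 2–4 need only $d_i\ge 0$. Let $\mathbf A$ be the matrix with rows $\mathbf a_i^T$, let $\mathbf d=(d_1,\dots,d_m)^T$, and let $\mathbf 1\in\mathbb R^m$ be the vector of ones. Define

$$\rho_i(\mathbf x)=\|\mathbf x-\mathbf a_i\|-d_i,\qquad \mu(\mathbf x)=\frac1m\sum_{i=1}^m\rho_i(\mathbf x),\qquad r(\mathbf x)=[\mu(\mathbf x)]_+,$$

where $[s]_+=\max\{s,0\}$. After the bias $r\ge0$ is eliminated, the LS problem reads

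$$\min_{\mathbf x}\left\{f(\mathbf x)\equiv\|\boldsymbol\rho(\mathbf x)-r(\mathbf x)\mathbf 1\|^2\right\}.\tag{GPS$_{\rm ls}$}$$

Let $\mathbf P=\mathbf I_m-\frac1m\mathbf 1\mathbf 1^T$ be the orthogonal projection onto $\mathbf 1^\perp$. We use two expressions for $f$:

$$f(\mathbf x)=\|\mathbf P\boldsymbol\rho(\mathbf x)\|^2+m\,(\mu(\mathbf x)-r(\mathbf x))^2,\tag{2.1}$$

$$f(\mathbf x)=\|\boldsymbol\rho(\mathbf x)\|^2-m\,r(\mathbf x)^2.\tag{2.2}$$

The first is Pythagoras' theorem. The second follows by expanding the square, since $r\mu=r^2$.

## 3. The liminf of the objective function.

Set

$$f_{\rm liminf}\equiv\min_{\|\mathbf z\|=1}\|\mathbf P(\mathbf A\mathbf z+\mathbf d)\|^2,\qquad C\equiv\frac12\Big(\sum_{i=1}^m\|\mathbf a_i\|^4\Big)^{1/2}.$$

Since $\mathbf P^T\mathbf P=\mathbf P$, the first quantity is the one defined in [1, (4.8)].

**PROPOSITION 3.1.** *For every $\mathbf x\ne\mathbf 0$,*

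$$\sqrt{f(\mathbf x)}\ \ge\ \sqrt{f_{\rm liminf}}-\frac{C}{\|\mathbf x\|}.\tag{3.1}$$

*Moreover, $\liminf_{\|\mathbf x\|\to\infty}f(\mathbf x)=f_{\rm liminf}$.*

*Proof.* Write $\mathbf x=t\mathbf z$ with $t>0$ and $\|\mathbf z\|=1$, and let $\delta_i=\|\mathbf x-\mathbf a_i\|-t$. Squaring $t+\delta_i=\|t\mathbf z-\mathbf a_i\|$ gives

$$\delta_i=-\mathbf a_i^T\mathbf z+e_i,\qquad e_i\equiv\frac{\|\mathbf a_i\|^2-\delta_i^2}{2t}.$$

By the triangle inequality $|\delta_i|\le\|\mathbf a_i\|$, and hence $\|\mathbf e\|\le C/t$. Now $\boldsymbol\rho(\mathbf x)=t\mathbf 1-(\mathbf A\mathbf z+\mathbf d)+\mathbf e$ and $\mathbf P\mathbf 1=\mathbf 0$, so that

$$\Big|\,\|\mathbf P\boldsymbol\rho(t\mathbf z)\|-\|\mathbf P(\mathbf A\mathbf z+\mathbf d)\|\,\Big|\le\|\mathbf P\mathbf e\|\le\frac Ct.\tag{3.2}$$

By (2.1) we have $\sqrt f\ge\|\mathbf P\boldsymbol\rho\|$, and (3.1) follows. Thus the liminf is at least $f_{\rm liminf}$.

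For the reverse inequality, let $\mathbf z$ attain the minimum defining $f_{\rm liminf}$. For large $t$ we have $\mu(t\mathbf z)\ge0$, so the last term of (2.1) vanishes. Then (3.2) yields $f(t\mathbf z)\to f_{\rm liminf}$ as $t\to\infty$. ∎

Since $f$ is continuous, rearranging (3.1) gives the following.

**COROLLARY 3.2.** *If $f(\mathbf x^0)<f_{\rm liminf}$, then the level set $L=\{\mathbf x:f(\mathbf x)\le f(\mathbf x^0)\}$ is compact, and*

$$\|\mathbf x\|\le R\equiv\frac{C}{\sqrt{f_{\rm liminf}}-\sqrt{f(\mathbf x^0)}}\qquad\text{for all }\mathbf x\in L.$$

*In particular, the minimum of* (GPS$_{\rm ls}$) *is attained.*

## 4. The fixed point method.

### 4.1. The method.

Let $\mathcal A=\{\mathbf a_1,\dots,\mathbf a_m\}$. The method of [1] is

$$\mathbf x^{k+1}=T(\mathbf x^k),\qquad k=0,1,2,\dots,\tag{4.1}$$

where, for $\mathbf x\notin\mathcal A$,

$$T(\mathbf x)\equiv\frac1m\sum_{i=1}^m\left(\mathbf a_i+(r(\mathbf x)+d_i)\frac{\mathbf x-\mathbf a_i}{\|\mathbf x-\mathbf a_i\|}\right).\tag{4.2}$$

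**LEMMA 4.1.** *The function $f$ is continuously differentiable on $\mathbb R^n\setminus\mathcal A$. On this set $\nabla f(\mathbf x)=2m(\mathbf x-T(\mathbf x))$ and*

$$f(T(\mathbf x))\le f(\mathbf x)-m\|T(\mathbf x)-\mathbf x\|^2.\tag{4.3}$$

*Proof.* Expanding (2.2) gives $f(\mathbf x)=m\|\mathbf x\|^2-2m\,\psi(\mathbf x)+\text{const}$, where

$$\psi(\mathbf x)\equiv\frac1m\sum_{i=1}^m\big(\mathbf a_i^T\mathbf x+d_i\|\mathbf x-\mathbf a_i\|\big)+\frac12[\mu(\mathbf x)]_+^2.$$

The function $s\mapsto\frac12[s]_+^2$ is convex and nondecreasing, with continuous derivative $[s]_+$. Since $\mu$ is convex and $d_i\ge0$, the function $\psi$ is convex on $\mathbb R^n$. Outside $\mathcal A$ it is continuously differentiable, and the chain rule gives $\nabla\psi=T$. This proves the formula for $\nabla f$.

For $\mathbf y=T(\mathbf x)$, the gradient inequality reads $\psi(\mathbf y)-\psi(\mathbf x)\ge\mathbf y^T(\mathbf y-\mathbf x)$. Therefore

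$$f(\mathbf y)-f(\mathbf x)\le m\big(\|\mathbf y\|^2-\|\mathbf x\|^2-2\mathbf y^T(\mathbf y-\mathbf x)\big)=-m\|\mathbf y-\mathbf x\|^2.\qquad∎$$

### 4.2. Convergence.

The next result is [1, Theorem 5.1], with parts (d) and (e) in a stronger form.

**THEOREM 4.2** (convergence of the fixed point method). *Suppose that*

$$f(\mathbf x^0)<\min\{f(\mathbf a_1),\dots,f(\mathbf a_m),f_{\rm liminf}\}.\tag{4.4}$$

*Then the iteration* (4.1) *is well defined and has the following properties.*

(a) *No iterate belongs to $\mathcal A$.*

(b) *$f(\mathbf x^{k+1})\le f(\mathbf x^k)$ for all $k$, with equality exactly when $\mathbf x^{k+1}=\mathbf x^k$.*

(c) *The values $f(\mathbf x^k)$ converge.*

(d) *$\|\mathbf x^k\|\le R$ for all $k$, with $R$ as in Corollary 3.2.*

(e) *$\sum_{k=0}^\infty\|\mathbf x^{k+1}-\mathbf x^k\|^2\le f(\mathbf x^0)/m$. In particular, $\mathbf x^{k+1}-\mathbf x^k\to\mathbf 0$.*

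(f) *Every limit point $\mathbf x^*$ of the iterates satisfies $\mathbf x^*\notin\mathcal A$ and $\nabla f(\mathbf x^*)=\mathbf 0$.*

*Proof.* By (4.4), the compact level set $L$ of Corollary 3.2 is disjoint from $\mathcal A$. By (4.3), $T$ maps $L$ into itself. Hence all the iterates are defined and lie in $L$, which gives (a) and (d). Inequality (4.3) now reads

$$m\|\mathbf x^{k+1}-\mathbf x^k\|^2\le f(\mathbf x^k)-f(\mathbf x^{k+1}).$$

This gives (b). Since $f\ge0$, it also gives (c) and, after summation over $k$, (e). Finally, $\nabla f(\mathbf x^k)=2m(\mathbf x^k-\mathbf x^{k+1})\to\mathbf 0$, and $\nabla f$ is continuous on the closed set $L$, which gives (f). ∎

**COROLLARY 4.3.** *Under* (4.4), *$f(\mathbf x^k)$ converges to the value of $f$ at a stationary point, and for every $K\ge1$,*

$$\min_{0\le k<K}\|\nabla f(\mathbf x^k)\|^2\le\frac{4m f(\mathbf x^0)}{K}.$$

*Proof.* A limit point exists by (d), so the first claim follows from (c), (f), and the continuity of $f$. The second follows from (e) and the formula for $\nabla f$. ∎

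### 4.3. Initialization.

In [1, section 5.3], a point with a smaller value than all the satellites is found through directional derivatives and backtracking. The convexity of $\psi$ supplies such a point in closed form. Explicit steps of a similar kind are known for Weiszfeld's method; see [2].

Let $\mathbf a$ minimize $f$ over $\mathcal A$, and let $I=\{i:\mathbf a_i=\mathbf a\}$. For $i\notin I$ put $\mathbf u_i=(\mathbf a-\mathbf a_i)/\|\mathbf a-\mathbf a_i\|$, and define

$$\mathbf q=\sum_{i\notin I}\big(\mathbf a_i-\mathbf a+(r(\mathbf a)+d_i)\mathbf u_i\big),\qquad \gamma=\|\mathbf q\|+\sum_{i\in I}(r(\mathbf a)+d_i).$$

**LEMMA 4.4.** *Let $\mathbf v$ be a unit vector with $\mathbf q=\|\mathbf q\|\mathbf v$, and let $\mathbf y=\mathbf a+\frac{\gamma}{m}\mathbf v$. Then $f(\mathbf y)\le f(\mathbf a)-\gamma^2/m$.*

*Proof.* Put $\mathbf u_i=\mathbf v$ for $i\in I$. Then $\mathbf y=\frac1m\sum_{i=1}^m(\mathbf a_i+(r(\mathbf a)+d_i)\mathbf u_i)$, and each $\mathbf u_i$ is a subgradient of $\|\cdot-\mathbf a_i\|$ at $\mathbf a$. Since $d_i\ge0$ and

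$$\tfrac12r(\mathbf x)^2\ge\tfrac12r(\mathbf a)^2+r(\mathbf a)(\mu(\mathbf x)-\mu(\mathbf a))\quad\text{for all }\mathbf x,\qquad r(\mathbf a)\ge0,$$

the vector $\mathbf y$ is a subgradient of $\psi$ at $\mathbf a$. The last step in the proof of Lemma 4.1 uses nothing else, so it applies with $\mathbf x=\mathbf a$. ∎

Thus, if $f(\mathbf a)\le f_{\rm liminf}$ and $\gamma>0$, then $\mathbf x^0=\mathbf y$ satisfies (4.4). For distinct satellites, $\gamma=0$ is exactly the degenerate case excluded in [1, (5.8)]. If instead $f(\mathbf a)>f_{\rm liminf}$, then (4.4) reduces to $f(\mathbf x^0)<f_{\rm liminf}$. As in [1], the availability of such a point is an assumption, which can be tested at a squared least squares solution.

## 5. Concluding remarks.

The convergence theorem rests on two inequalities: (3.1) bounds the level set, and (4.3) keeps the iterates in it while forcing the steps to zero. As in [1], the conclusion is stationarity of the limit points under (4.4). No claim is made about global optimality.

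## Appendix. Attainment in the squared least squares problem.

The squared least squares problem is

$$\min_{\mathbf x\in\mathbb R^n,\ r\in\mathbb R}\ \sum_{i=1}^m\big(\|\mathbf x-\mathbf a_i\|^2-(r+d_i)^2\big)^2.$$

Following [1], let $\tilde{\mathbf A}=(2\mathbf A,-\mathbf 1)$, $\mathbf B=(\tilde{\mathbf A},2\mathbf d)$, $\mathbf D=\operatorname{diag}(\mathbf I_n,0,-1)$, and $b_i=\|\mathbf a_i\|^2-d_i^2$. In the variable $\mathbf y=(\mathbf x^T,\|\mathbf x\|^2-r^2,r)^T$ the problem becomes

$$\min\{\|\mathbf B\mathbf y-\mathbf b\|^2:\ \mathbf y^T\mathbf D\mathbf y=y_{n+1}\}.\tag{A.1}$$

The following is [1, Theorem 3.2]. The argument is that of Finsler's lemma [6] for a one-dimensional kernel, and it avoids differentiating a Schur complement.

**THEOREM A.1.** *Suppose that $\tilde{\mathbf A}$ has full column rank and that one of the following holds:*

(i) *$\mathbf d\notin\operatorname{Range}(\tilde{\mathbf A})$;*

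(ii) *$\mathbf d=\tilde{\mathbf A}\boldsymbol\xi$ and $\kappa\equiv4(\xi_1^2+\dots+\xi_n^2)-1\ne0$.*

*Then the minimum in* (A.1) *is attained. Moreover, $\mathbf B^T\mathbf B+\lambda\mathbf D\succ\mathbf 0$ for $\lambda=0$ in case* (i), *and for all $\lambda$ sufficiently close to zero with $\lambda\kappa>0$ in case* (ii).

*Proof.* In case (i), $\mathbf B$ is injective. In case (ii), its kernel is spanned by $\mathbf v=(2\boldsymbol\xi^T,-1)^T$, and $\mathbf v^T\mathbf D\mathbf v=\kappa\neq0$. Hence every $\mathbf y$ can be written as $\mathbf s+\tau\mathbf v$ with $\mathbf s\in S\equiv\{\mathbf s:\mathbf v^T\mathbf D\mathbf s=0\}$, and

$$\mathbf y^T(\mathbf B^T\mathbf B+\lambda\mathbf D)\mathbf y=\big(\|\mathbf B\mathbf s\|^2+\lambda\,\mathbf s^T\mathbf D\mathbf s\big)+\lambda\kappa\tau^2.$$

Since $\mathbf B$ is injective on $S$, the form in parentheses is positive definite on $S$ for small $|\lambda|$. This proves the definiteness claims.

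For such a $\lambda$, the function $\|\mathbf B\mathbf y-\mathbf b\|^2+\lambda(\mathbf y^T\mathbf D\mathbf y-y_{n+1})$ is coercive. It equals the objective on the feasible set of (A.1), which is closed and nonempty, so the minimum is attained. ∎
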